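\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Threshold Equilibrium for Quality Sensitive Price Competition on Mean Valid Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spectrum oligopoly of Ghosh and Sarkar. Each primary privately observes the quality of its channel, and then chooses an independent set of a conflict graph and a price at each node of that set. We keep the hypotheses of their main theorem: the graph is finite and mean valid, a channel has the same quality at all locations, and the penalty functions satisfy a monotone ratio condition. The theorem gives an explicit symmetric Nash equilibrium (NE) of threshold type. We give a short, self-contained proof. One curve describes the probability of a sale at every node, and one chain of inequalities then excludes all deviations. Under the same hypotheses, a comparison lemma yields their uniqueness results: no other symmetric NE uses only the sets that characterize the graph, and a linear graph has no other symmetric NE at all.
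\end{abstract}

\section{Introduction}

\subsection{Motivation}
In a secondary spectrum market, license holders (primaries) compete to lease idle channels to unlicensed users (secondaries). A primary may lease one channel at many locations, provided that they form an independent set in the conflict graph. It must decide where to sell and what to charge before it learns how good the competing channels are.

Ghosh and Sarkar \cite{gs} solved this game on mean valid graphs, when each channel has a single quality throughout the region. Their main theorem \cite[Theorems 2--4]{gs} exhibits a symmetric NE that uses only the few independent sets characterizing the graph, and shows that it is the only symmetric NE of this form. A set is used when its size reaches a threshold, which is non-decreasing in the quality.

The proof is much longer than the answer. It applies the solution of the single location game \cite{single} at each node. This gives a separate list of price intervals for each characterizing set, and most of the work goes into comparing these lists. We show that the comparison can be avoided.

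\subsection{Our Contributions}
We reprove Theorems 2--6 of \cite{gs} under the original hypotheses. No result of \cite{gs} or \cite{single} is assumed.

{\em Existence} (Section~\ref{sec:exist}): We construct one function $\Lambda$ such that an offer with penalty $x$, at a node of a characterizing set of size $M$, is sold with probability $\min\{1,\Lambda(x)/M\}$. In each channel state, the product of $\Lambda$ and the profit margin rises to a plateau and then falls. The NE property follows in one line, namely (\ref{eq:chain}). This proves Theorems 3 and 4 of \cite{gs} and the monotonicity of the threshold (Theorem~\ref{thm:main}). The argument replaces the single location theorem, as well as the two inductions, the two endpoint lemmas and the four cases of \cite[Appendices A and B]{gs}.

{\em Uniqueness} (Section~\ref{sec:unique}): We compare two distributions of offers on the set where one lies below the other (Lemma~\ref{lem:compare}). This one comparison gives both the characterization in \cite[Theorem 2]{gs} and the uniqueness in linear graphs in \cite[Theorem 6]{gs} (Theorem~\ref{thm:unique}). In \cite{gs} these rest on separate chains of five and seven lemmas, in addition to the single location theorem. The fact that primaries need not agree on a characterizing partition \cite[Theorem 5]{gs} follows from $z+1/z\geq2$ (Theorem~\ref{thm:partition}).

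The proofs also cover random demand (Section~\ref{sec:random}). The second scenario of \cite{gs}, in which availability varies over a node symmetric graph, is a different model and is not treated here.

\subsection{Related Literature}
Kasbekar and Sarkar \cite{ks} introduced mean valid graphs and solved the game with one quality level. Several quality levels were treated at one location in \cite{single} and at many locations in \cite{gs}. We know of no other proof of the latter result. Nested participation thresholds also occur in the parallel contests of DiPalantino and Vojnovi\'c \cite{dv}.

Several ingredients below are borrowed. Solving for a common payoff level is the familiar water-filling method, and \cite[Appendix A]{gs} applies it one state at a time. Our recursion (\ref{eq:rec}) is that of \cite{single} with these levels in place of sale probabilities, and Lemma~\ref{lem:peak} is a standard single crossing argument. Summing node payoffs by mean validity comes from \cite{ks,gs}. Excluding atoms by undercutting is classical \cite{varian}, and so is the comparison of two bid distributions in uniqueness proofs for auctions; see, e.g., \cite{mr}. Lemma~\ref{lem:compare} strengthens a two-node lemma of \cite[Appendix D]{gs} and has a different proof. The exchange of neighboring nodes in a linear graph is taken from the same appendix. Our contribution is the common curve $\Lambda$, the summed form of the comparison with its direct proof, and the argument for Theorem~\ref{thm:partition}.

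\section{System Model}
There are $l$ primaries, and $m$ secondaries at each location, where $1\leq m<l$.

\subsection{Channel States and Penalty Functions}
Each channel has a state in $\{0,\ldots,n\}$, which is the same at all locations and is known only to its owner. States are independent across primaries. A channel in state $0$ cannot be sold, and state $j\geq1$ has probability $q_j>0$. Put $Q_j=q_j+\cdots+q_n$ and $Q_{n+1}=0$. We assume $Q_1<1$.

Price $p$ in state $j$ imposes the penalty $g_j(p)$ on a secondary. The function $g_j$ is continuous and strictly increasing, with inverse $f_j$, and $g_j<g_i$ for $i<j$. Penalties above $v$ are refused. A sale costs the primary $c$, where $c<f_1(v)<\cdots<f_n(v)$.\footnote{The conditions $q_j>0$ and $f_1(v)>c$ are also used in \cite{gs}, whose formulas divide by $q_j$ and by the margins.} Let
\[
X=[g_n(c),v],\qquad X_j=(g_j(c),v],\qquad\text{so that } X_1\subset\cdots\subset X_n\subset X .
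\]
The {\em margin} in state $j$ is $r_j(x)=f_j(x)-c$ for $x\in X_j$. We extend it continuously by $0$ to the rest of $X$. Assumption 1 of \cite{gs}, which is in force throughout, reads as follows.

\begin{assum}\label{as:ratio}
For $i<j$, the ratio $r_i/r_j$ is strictly increasing on $X_i$.
\end{assum}

\subsection{Mean Valid Graphs}
The locations are the nodes of a finite conflict graph $G=(V,E)$.

\begin{defn}[\cite{ks}]
Let $I_1,\ldots,I_d$ be a partition of $V$ into independent sets of sizes $M_1\geq\cdots\geq M_d\geq1$. Write $M(a)=M_s$ for $a\in I_s$. The graph is {\em mean valid}, and the partition {\em characterizes} it, if
\begin{equation}\label{eq:mv}
\sum_{a\in I}\frac1{M(a)}\leq1\qquad\text{for every independent set } I .
\end{equation}
\end{defn}

Each $I_s$ is then a maximal independent set. We fix such a graph and partition. The case $d=1$ is allowed.

\subsection{Strategy, Payoff and Solution Concept}
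In state $j\geq1$, a primary chooses, possibly at random, an independent set $I$ and a penalty $x_a$ at each $a\in I$. At each node the $m$ acceptable offers with the lowest penalties are bought (all of them, if there are fewer), and ties are broken uniformly. Each sale earns $f_j(x_a)-c$, and earnings add over nodes. A profile is an NE if no primary can raise its expected payoff in any state. It is symmetric if all primaries use the same strategy.

For a given strategy, let
\[
\mu_{a,j}(B)=\Pr(\text{the state is } j,\ a\in I,\ x_a\in B),\qquad
\alpha_{a,j}=\mu_{a,j}(\mathbb R),\qquad
F_a(x)=\sum_{j=1}^n\mu_{a,j}((-\infty,x]).
\]
Expected payoffs depend on a strategy only through the measures $\mu_{a,j}$. As in \cite{gs}, a strategy is specified by its set selection probabilities and its penalty distribution at each node; correlation between the penalties at different nodes is ignored. Let
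\[
W(y)=\sum_{i=0}^{m-1}\binom{l-1}{i}y^i(1-y)^{l-1-i},\qquad 0\leq y\leq1 .
\]
This function is continuous, nonnegative and strictly decreasing, and $W(0)=1$. If all competitors have the same continuous $F_a$, then penalty $x\leq v$ is sold at $a$ with probability $W(F_a(x))$.

Against any competitors, penalty $v$ earns at least $r_j(v)W(Q_1)>0$, whereas a penalty outside $X_j$ earns at most $0$. We may therefore restrict state $j$ to penalties in $X_j$.

\section{Symmetric NE in Mean Valid Graphs}\label{sec:exist}
We first state the theorem in the form given in \cite{gs} (Section~\ref{sec:statement}). We then compute the set selection probabilities (Section~\ref{sec:levels}), and finally the penalties and the best responses (Section~\ref{sec:curve}).

\subsection{Existence}\label{sec:statement}
Let $t_{s,j}$ be the probability of selecting $I_s$ in state $j$. Put $\gamma_{s,j}=\sum_{k\geq j}q_kt_{s,k}$, with $\gamma_{s,n+1}=0$. The {\em threshold conditions} require that for each $j$ there be $d_j\in\{1,\ldots,d\}$ with
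\begin{gather}
\sum_{s}t_{s,j}=1,\qquad t_{s,j}>0\ \ (s\leq d_j),\qquad t_{s,j}=0\ \ (s>d_j),\label{eq:t1}\\
M_1W(\gamma_{1,j})=\cdots=M_{d_j}W(\gamma_{d_j,j})\geq M_{d_j+1}W(\gamma_{d_j+1,j})\geq\cdots\geq M_dW(\gamma_{d,j}).\label{eq:t2}
\end{gather}
The penalty rule of \cite{gs} is as follows. Starting from $L_{s,0}=v$, define $\pi_{s,j}$ and then $L_{s,j}$ by
\begin{equation}\label{eq:noderec}
\pi_{s,j}=W(\gamma_{s,j})\,r_j(L_{s,j-1})=W(\gamma_{s,j+1})\,r_j(L_{s,j}).
\end{equation}
When $t_{s,j}>0$, the penalty at each node of $I_s$ in state $j$ has the distribution function
\begin{equation}\label{eq:phi}
\phi_{s,j}(x)=\frac{W^{-1}\bigl(\pi_{s,j}/r_j(x)\bigr)-\gamma_{s,j+1}}{q_jt_{s,j}},\qquad L_{s,j}\leq x\leq L_{s,j-1}.
\end{equation}
By (\ref{eq:noderec}), it increases continuously from $0$ to $1$ on this interval.

\begin{thm}[{\cite[Theorems 3 and 4, Lemma 8]{gs}}]\label{thm:main}
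Let $G$ be mean valid and let Assumption~\ref{as:ratio} hold.
\begin{enumerate}
\item[(i)] Conditions (\ref{eq:t1}) and (\ref{eq:t2}) have exactly one solution $(t_{s,j})$. It satisfies $d_1\geq\cdots\geq d_n$.
\item[(ii)] Let $\sigma^*$ be the strategy that, in state $j$, selects $I_s$ with probability $t_{s,j}$ and uses $\phi_{s,j}$ at its nodes. The profile in which every primary uses $\sigma^*$ is an NE.
\end{enumerate}
\end{thm}

Thus a better channel is confined to larger sets. We mark the quantities that belong to $\sigma^*$ with a star.

\subsection{Independent Set Selection}\label{sec:levels}
For a level $\lambda\in[M_1W(1),M_1]$, let
\begin{equation}\label{eq:Gamma}
\Gamma_s(\lambda)=W^{-1}\bigl(\min\{1,\lambda/M_s\}\bigr).
\end{equation}
This is the least amount of competition that brings $M_sW(\cdot)$ down to at most $\lambda$. The function $\Gamma_s$ is continuous, strictly decreasing for $\lambda\leq M_s$, and zero for $\lambda\geq M_s$. Hence $\sum_s\Gamma_s$ decreases strictly and continuously from at least $1$ to $0$. So there are unique levels
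\begin{equation}\label{eq:levels}
0<\lambda_1<\cdots<\lambda_n<\lambda_{n+1}=M_1\qquad\text{with}\qquad\sum_s\Gamma_s(\lambda_j)=Q_j .
\end{equation}

\subsubsection*{Proof of Theorem~\ref{thm:main}(i)}
Put $t_{s,j}=(\Gamma_s(\lambda_j)-\Gamma_s(\lambda_{j+1}))/q_j$. These numbers are nonnegative, sum to $1$ over $s$, and are positive exactly when $M_s>\lambda_j$. Moreover,
\begin{equation}\label{eq:gamma}
\gamma_{s,j}=\Gamma_s(\lambda_j),\qquad M_sW(\gamma_{s,j})=\min\{M_s,\lambda_j\}.
\end{equation}
So (\ref{eq:t1}) and (\ref{eq:t2}) hold with $d_j=|\{s:M_s>\lambda_j\}|$, which is non-increasing in $j$.

Conversely, take any solution and put $\ell_j=M_1W(\gamma_{1,j})$, which is non-decreasing in $j$. If $\gamma_{s,j}=0$, then $M_s\leq\ell_j$ by (\ref{eq:t2}). Otherwise, the least $k\geq j$ with $t_{s,k}>0$ gives
\[
\ell_j\geq M_sW(\gamma_{s,j})=M_sW(\gamma_{s,k})=\ell_k\geq\ell_j .
\]
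In both cases $\gamma_{s,j}=\Gamma_s(\ell_j)$. Summing over $s$ gives $\ell_j=\lambda_j$, so the solution is the one above.\qed

\subsection{Penalty Selection}\label{sec:curve}
We now let the level vary continuously with the penalty. Starting from $L_0=v$, define $P_j$ and then $L_j$ by
\begin{equation}\label{eq:rec}
P_j=\lambda_j\,r_j(L_{j-1})=\lambda_{j+1}\,r_j(L_j),\qquad j=1,\ldots,n .
\end{equation}
Since $0<\lambda_j<\lambda_{j+1}$, we get successively $P_j>0$ and $g_j(c)<L_j<L_{j-1}$. Put $A_j=[L_j,L_{j-1}]$, and define on $X$
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\begin{cases}P_j/r_j(x),&x\in A_j,\\ M_1,&x\leq L_n.\end{cases}
\end{equation}
The two formulas that apply at $L_j$ both give $\lambda_{j+1}$. So $\Lambda$ is continuous and non-increasing, and it falls from $\lambda_{j+1}$ to $\lambda_j$ across $A_j$.

\begin{lem}\label{lem:peak}
For $x\in X$ we have $r_j(x)\Lambda(x)\leq P_j$, with equality exactly when $x\in A_j$.
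\end{lem}

This is the only place where Assumption~\ref{as:ratio} enters. Before the proofs, we illustrate the construction.

\begin{example}
Take the linear graph with three nodes, so that $M_1=2$ and $M_2=1$. Let $l=2$, $m=1$, $(q_1,q_2)=(5/8,1/4)$, $r_1(x)=x$, $r_2(x)=x+1$ and $v=4$. Then $W(y)=1-y$ and $(\lambda_1,\lambda_2)=(3/4,3/2)$. State $2$ always selects the two end nodes, and state $1$ selects them with probability $3/5$. We find $\Lambda(x)=3/x$ on $A_1=[2,4]$ and $\Lambda(x)=9/(2x+2)$ on $A_2=[5/4,2]$. In state $1$ the end nodes receive penalties throughout $[2,4]$. The middle node receives them only in $[3,4]$, where $\Lambda\leq M_2$. Thus one curve accounts for the different supports.
\end{example}

\subsubsection{Proof of Lemma~\ref{lem:peak}}
The function $r_j\Lambda$ is continuous, vanishes outside $X_j$, and equals $P_j$ on $A_j$. On $A_k\cap X_j$ it equals $P_kr_j/r_k$. By Assumption~\ref{as:ratio}, this is strictly increasing for $k>j$, that is, to the left of $A_j$. It is strictly decreasing for $k<j$, that is, to the right of $A_j$, since $A_k\subset X_k$. On any part of $X_j$ below $L_n$ the function equals $M_1r_j$, which is strictly increasing.\qed

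\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}
We first express $\sigma^*$ through $\Lambda$. For $a\in I_s$, we claim that $\mu^*_{a,j}$ is concentrated on $A_j$ and that
\begin{equation}\label{eq:mu}
\mu^*_{a,j}([L_j,x])=\Gamma_s(\Lambda(x))-\Gamma_s(\lambda_{j+1}),\qquad x\in A_j .
\end{equation}
The right side is non-decreasing and runs from $0$ to $q_jt_{s,j}$, so we may assume $t_{s,j}>0$. Then (\ref{eq:gamma}) gives $W(\gamma_{s,k})=\lambda_k/M_s$ for $k\leq j$, and $W(\gamma_{s,j+1})\leq\lambda_{j+1}/M_s$. Comparing (\ref{eq:noderec}) with (\ref{eq:rec}), we read off $L_{s,j-1}=L_{j-1}$, $\pi_{s,j}=P_j/M_s$ and $L_{s,j}\geq L_j$. So for $x\geq L_{s,j}$, (\ref{eq:mu}) is just (\ref{eq:phi}). Both sides vanish at $L_{s,j}$, and hence also on $[L_j,L_{s,j}]$. This proves the claim.

Adding over the states, the sum telescopes to $F_a^*(x)=\Gamma_s(\Lambda(x))$. Thus $F^*_a$ is continuous, and
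\begin{equation}\label{eq:sale}
W(F^*_a(x))=\min\{1,\Lambda(x)/M(a)\},\qquad x\in X .
\end{equation}

Now let the competitors use $\sigma^*$. By (\ref{eq:sale}), Lemma~\ref{lem:peak} and (\ref{eq:mv}), any independent set $I$ with any penalties $x_a$ earns, in state $j$,
\begin{equation}\label{eq:chain}
\sum_{a\in I}r_j(x_a)W(F^*_a(x_a))\ \leq\ \sum_{a\in I}\frac{r_j(x_a)\Lambda(x_a)}{M(a)}\ \leq\ P_j\sum_{a\in I}\frac1{M(a)}\ \leq\ P_j .
\end{equation}
A choice drawn from $\sigma^*$ almost surely has $F_a^*(x_a)>0$, $x_a\in A_j$ and $I\in\{I_1,\ldots,I_d\}$. These three facts turn the three inequalities, in order, into equalities. So $\sigma^*$ earns $P_j$ and is a best response.\qed

\section{Uniqueness of Symmetric NE and Implementation}\label{sec:unique}
We now ask which other symmetric NEs can exist. A {\em linear graph} has nodes $1,\ldots,N$, $N\geq2$, with an edge between consecutive nodes. Let $I_1$ and $I_2$ consist of its odd and even nodes. Every independent set other than $I_1$ has at most $\lfloor N/2\rfloor=M_2$ nodes, so (\ref{eq:mv}) holds.

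\begin{thm}[{\cite[Theorems 2 and 6]{gs}}]\label{thm:unique}
Let $G$ be mean valid and let Assumption~\ref{as:ratio} hold.
\begin{enumerate}
\item[(i)] Consider a symmetric NE in which, for each $j$, the probability $\alpha_{a,j}$ is constant on each $I_s$. Then $\mu_{a,j}=\mu^*_{a,j}$ for all $a$ and $j$. In particular, $\sigma^*$ is the only symmetric NE that selects only among $I_1,\ldots,I_d$.
\item[(ii)] If $G$ is a linear graph, then $\sigma^*$ is the only symmetric NE.
\end{enumerate}
\end{thm}

A graph may be characterized by more than one partition. The next theorem shows that the primaries need not agree on which one to use.

\begin{thm}[{\cite[Theorem 5]{gs}}]\label{thm:partition}
Let Assumption~\ref{as:ratio} hold, and let two partitions both characterize $G$. The two strategies given by Theorem~\ref{thm:main} have the same measures $\mu^*_{a,j}$. Any profile in which each primary, in each state, follows either of them is an NE.
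\end{thm}

We develop the comparison in Section~\ref{sec:compare} and prove the theorems in Sections~\ref{sec:pfunique} and~\ref{sec:pfpartition}.

\subsection{A Comparison Result}\label{sec:compare}
The following definition records what an NE looks like from a single node.

\begin{defn}
Let $\mu_1,\ldots,\mu_n$ be atomless measures on $X$ of total mass at most $1$, and let $F$ be the distribution function of their sum. Let $u_1,\ldots,u_n>0$. We call $(\mu_j,u_j)_j$ a {\em local equilibrium} if, for each $j$, we have $r_jW(F)\leq u_j$ on $X$, with equality on $\supp\mu_j$.
\end{defn}

Note that $u_j$ is only an upper bound when $\mu_j=0$.

\begin{lem}\label{lem:local}
In a symmetric NE, each $F_a$ is continuous. With $u_{a,j}=\max_Xr_jW(F_a)$, the list $(\mu_{a,j},u_{a,j})_j$ is a local equilibrium. Every set selected with positive probability in state $j$ maximizes $\sum_{a\in I}u_{a,j}$ over the independent sets $I$.
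\end{lem}

\begin{lem}\label{lem:compare}
Let $(\mu_j,u_j)_j$ and $(\mu'_j,u'_j)_j$ be local equilibria, and let $S=\{j:u_j>u'_j\}$. Then
\begin{equation}\label{eq:compare}
\sum_{j\in S}\mu_j(X)\leq\sum_{j\in S}\mu'_j(X),
\end{equation}
and the inequality is strict unless $F\geq F'$ on $X$.
\end{lem}

In words, the states that do better in one of two markets are, taken together, present there no more often than in the other. Applying this to an arbitrary NE and to $\sigma^*$ gives the following.

\begin{lem}\label{lem:balanced}
Consider a symmetric NE in which $F_a=F_b$ whenever $a$ and $b$ lie in the same $I_s$. Then $\mu_{a,j}=\mu^*_{a,j}$ for all $a$ and $j$.
\end{lem}

\subsubsection{Proof of Lemma~\ref{lem:local}}
Suppose that $F_a$ jumps by $\eta>0$ at $x$. Then some state $j$, with $x\in X_j$, offers $x$ at $a$ with positive probability. All competitors tie with this offer with probability $\eta^{l-1}$. So it is sold with probability at most $W(F_a(x-))-\eta^{l-1}(1-m/l)$. Every lower penalty is sold with probability at least $W(F_a(x-))$. Since $r_j$ is continuous and positive at $x$, slightly lowering this offer is profitable, a contradiction.

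Hence $u_{a,j}$ exists and is positive, and the best payoff in state $j$ is $\max_I\sum_{a\in I}u_{a,j}$. A strategy attains it only if, almost surely, $I$ is a maximizer and each $x_a$ earns $u_{a,j}$. By continuity, every point of $\supp\mu_{a,j}$ then earns $u_{a,j}$.\qed

\subsubsection{Proof of Lemma~\ref{lem:compare}}
Let $\mu=\sum_j\mu_j$ and $\mu'=\sum_j\mu'_j$, and put
\[
D=\{x\in X:F(x)<F'(x)\},\qquad K=\bigcup_{j\in S}\supp\mu_j .
\]
On $\supp\mu_j$ with $j\in S$ we have $r_jW(F)=u_j>u'_j\geq r_jW(F')$. Hence $K\subset D$. If $D$ meets $\supp\mu'_j$, then at a common point $0<u'_j=r_jW(F')<r_jW(F)\leq u_j$. Hence $j\in S$. Therefore
\[
\sum_{j\in S}\mu_j(X)\leq\mu(K),\qquad \mu'(D)\leq\sum_{j\in S}\mu'_j(X).
\]
The set $D$ is open in $X$, and $F=F'=0$ at the left end of $X$. So each component $C$ of $D$ is an interval whose left endpoint $y$ satisfies $F(y)=F'(y)$. Since $K$ is a compact subset of $D$, there is $z\in C$ with $K\cap C\subset(y,z]$. Then
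\[
\mu(K\cap C)\leq F(z)-F(y)<F'(z)-F'(y)\leq\mu'(C).
\]
Summing over the countably many components gives $\mu(K)\leq\mu'(D)$, strictly if $D\neq\emptyset$.\qed

\subsubsection{Proof of Lemma~\ref{lem:balanced}}
Let $P'_j$ be the NE payoff in state $j$. Selecting the set $I_s$ that contains $a$ can earn $M(a)u_{a,j}$, so $u_{a,j}\leq P'_j/M(a)$. A set $I$ selected with positive probability in state $j$ therefore satisfies
\[
P'_j=\sum_{a\in I}u_{a,j}\leq P'_j\sum_{a\in I}\frac1{M(a)}\leq P'_j .
\]
Both inequalities are thus equalities. By the first, $(\mu_{a,j},P'_j/M(a))_j$ is a local equilibrium for every $a$. By the second,
\begin{equation}\label{eq:mass}
\sum_{a\in V}\frac{\alpha_{a,j}}{M(a)}=q_j .
\end{equation}
The same holds for $\sigma^*$, with $P_j$ in place of $P'_j$.

Apply Lemma~\ref{lem:compare} to these two local equilibria at each node. The set $S=\{j:P'_j>P_j\}$ is the same at all nodes. Divide (\ref{eq:compare}) by $M(a)$ and sum over $a$. By (\ref{eq:mass}), both sides become $\sum_{j\in S}q_j$. So no inequality is strict, and $F_a\geq F^*_a$ for all $a$. Exchanging the two equilibria gives $F_a=F_a^*$, and hence $P'_j=P_j$.

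On $\supp\mu_{a,j}$ we now have $P_j=M(a)r_jW(F^*_a)\leq r_j\Lambda$, by (\ref{eq:sale}). So $\supp\mu_{a,j}\subset A_j$ by Lemma~\ref{lem:peak}. The intervals $A_j$ share only endpoints, and there are no atoms. Thus $\mu_{a,j}$ is the restriction of $dF^*_a$ to $A_j$, which is $\mu^*_{a,j}$.\qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{sec:pfunique}
In any symmetric NE, Lemmas~\ref{lem:local} and~\ref{lem:compare} applied to two nodes $a$ and $b$ show that
\begin{equation}\label{eq:pair}
F_a(x)<F_b(x)\text{ for some }x\quad\Longrightarrow\quad u_{a,j}>u_{b,j}\text{ and }\alpha_{a,j}<\alpha_{b,j}\text{ for some }j .
\end{equation}

{\em Part (i):} By (\ref{eq:pair}), nodes in the same $I_s$ have the same $F_a$. Now apply Lemma~\ref{lem:balanced}. If only $I_1,\ldots,I_d$ are selected, then $\alpha_{a,j}/q_j$ is the probability of selecting the set that contains $a$. This gives the last assertion.

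{\em Part (ii):} We claim that $F_a\geq F_{a+2}$ for all $a\leq N-2$. Otherwise, take the least $a$ for which this fails. By (\ref{eq:pair}), some state $j$ has $u_{a,j}>u_{a+2,j}$ and selects, with positive probability, a set $I$ with $a+2\in I$ and $a\notin I$. Then also $a+1\notin I$.

By Lemma~\ref{lem:local}, $I$ has maximum weight for the positive weights $u_{b,j}$. In particular $a$ cannot be added to $I$, so $a>1$ and $a-1\in I$. Replacing $a-1$ by $a$ keeps $I$ independent, and so does replacing $a+2$ by $a+1$. Hence
\[
u_{a-1,j}\geq u_{a,j}>u_{a+2,j}\geq u_{a+1,j}.
\]
But $F_{a-1}\geq F_{a+1}$ by the choice of $a$, so $u_{a-1,j}\leq u_{a+1,j}$. This contradiction proves the claim.

Numbering the nodes in reverse gives $F_a=F_{a+2}$, so Lemma~\ref{lem:balanced} applies. Consequently,
\[
\alpha_{a,j}+\alpha_{a+1,j}=q_j(t_{1,j}+t_{2,j})=q_j\qquad\text{for all } a<N .
\]
Thus the selected set almost surely contains exactly one end of every edge, and so it is $I_1$ or $I_2$. Part (i) completes the proof.\qed

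\subsection{Proof of Theorem~\ref{thm:partition}}\label{sec:pfpartition}
Let $\bar M(a)$ be the size of the set containing $a$ in the second partition. Apply (\ref{eq:mv}) to each set of that partition, multiply by its size, and add. This gives $\sum_a\bar M(a)/M(a)\leq|V|$. The same holds with the partitions exchanged, so
\[
\sum_{a\in V}\left(\frac{\bar M(a)}{M(a)}+\frac{M(a)}{\bar M(a)}-2\right)\leq0 .
\]
Every term is nonnegative, and vanishes only when $\bar M(a)=M(a)$. Hence $\bar M=M$.

Each partition therefore has $|\{a:M(a)=k\}|/k$ sets of size $k$, and the two lead to the same $\lambda_j$, $A_j$ and $\Lambda$. By (\ref{eq:Gamma}) and (\ref{eq:mu}), these data and $M(a)$ determine $\mu^*_{a,j}$. Since payoffs depend only on these measures, switching between the two strategies changes neither a primary's payoff nor the payoff of any deviation. The NE property now follows from Theorem~\ref{thm:main}.\qed

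\section{Random Demand}\label{sec:random}
As in \cite[Section VI]{gs}, let the number of secondaries at each location be distributed as a random variable $Z\geq1$ with $\Pr(Z<l)>0$. It is independent of the channel states and is not observed by the primaries. Replace $W(y)$ by the probability that fewer than $Z$ of $l-1$ independent trials succeed, each with success probability $y$. This function is again continuous, nonnegative and strictly decreasing, with $W(0)=1$, and we used no other property of $W$. In the proof of Lemma~\ref{lem:local}, replace $1-m/l$ by $\mathbb E\max\{0,1-Z/l\}>0$. Theorems~\ref{thm:main}--\ref{thm:partition} then hold with the same proofs.

\section{Conclusions and Future Work}
On a mean valid graph, with a common channel state across locations and under Assumption~\ref{as:ratio}, the threshold equilibrium of \cite{gs} is governed by the single curve (\ref{eq:Lambda}). Its optimality is the chain (\ref{eq:chain}), and its uniqueness properties come from Lemma~\ref{lem:compare}.

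Like \cite{gs}, we do not decide whether, with several quality levels, every symmetric NE of every mean valid graph has the node selection probabilities of $\sigma^*$. By Theorem~\ref{thm:unique}(i), a counterexample would have to select two nodes of one characterizing set with different probabilities in some state.

\end{document}
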